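# Counting satisfying sets: optimal list decoding for nonadaptive group testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless nonadaptive group testing when the detection algorithm may return a list of $L$ candidates for the defective set. There are $N$ items, and the defective set is uniformly random of known size $K=\lceil N^{1-\beta}\rceil$, with $0<\beta<1$ fixed. We find the least number of tests over all designs, up to a factor $1+o(1)$, for every list size $L$ and error probability $\epsilon\le 1/2$ such that $L$ and $1/\epsilon$ are at most $\exp(K^{1-\delta})$, with $\delta>0$ fixed. Whenever the optimal rate is below $\ln 2$, it is attained by listing the sets of size $K$ between the outputs of the DD and COMP algorithms. Below capacity, a list of fixed size $L\ge2$ improves the error exponent exactly at rates below $\beta\ln2$. Between that rate and capacity, polynomial lists improve it in steps. We also show that the expected number of satisfying sets of size $K$ can be kept bounded at rates below $\min\{1,2\beta\ln 2/(2-\beta)\}$, and diverges on every design at rates above it.

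## 1 Introduction

### 1.1 General introduction

In group testing, a few defective items are to be found by testing pools. A test is positive when its pool contains a defective. In the nonadaptive problem, all pools are chosen before any outcome is seen.

Aldridge, Baldassini and Johnson [3] organise this problem around *satisfying sets*, the sets of items that would have produced the observed outcomes. Their DD algorithm returns a set contained in every satisfying set, and the COMP algorithm of Chan *et al.* [10] returns a set containing every one. Their benchmark SSS returns a smallest satisfying set, and they bound its error by counting the rivals to the true set. For Bernoulli designs they show that DD has an essentially optimal rate when $K\ge\sqrt N$.

Each of these algorithms commits to one answer. Yet when DD and COMP disagree, they may disagree about only a few items, so that the truth is confined to a short list. We ask how much can be gained by keeping a list, and whether a better design could make it shorter. This amounts to asking how light the upper tail of the number of satisfying sets can be made.

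We answer these questions to first order in the number of tests. We assume that $K=\lceil N^{1-\beta}\rceil$ is known, and that the list size and the inverse error probability are at most $\exp(K^{1-\delta})$.

### 1.2 Paper outline

Section 2 gives definitions. Section 3 describes two list algorithms:

- **All satisfying sets (ALL)** lists satisfying sets of size $K$. It is optimal but may be slow.
- **Interval (INT)** lists the sets of size $K$ between the outputs of DD and COMP.

Section 4 states the results. Theorem 4.1 gives the optimal trade-off between tests, list size and error probability in the range above, and shows that INT attains it at rates below $\ln2$. We then evaluate the trade-off for fixed, polynomial and stretched exponential lists. Theorem 4.5 treats moments of the number of satisfying sets. It shows how far the counting argument of [3] for SSS can be taken on any design.

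Proofs are in Appendices A and B. Appendix C collects the probability facts used.

### 1.3 Previous work

The monograph [4] surveys the subject. For $L=1$ and vanishing error, Scarlett and Cevher [20] showed that rate 1 is achievable for sufficiently sparse problems. Johnson, Aldridge and Scarlett [16] showed that near-constant column weights raise the rate of COMP to $\beta\ln2$, and that of DD to $\ln2\cdot\min\{1,\beta/(1-\beta)\}$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [11, 12] found the capacity over all designs,
$$C(\beta)=\min\Big\{1,\frac{\beta\ln 2}{1-\beta}\Big\}.$$
This is the closest earlier result, and corresponds to $L=1$ and fixed $\epsilon$ in Theorem 4.1. Bay, Price and Scarlett [7] extended it to denser problems, and asked how the answer depends on a decaying error probability.

List decoding for channels goes back to Elias [14]. For moments of guesswork and of list size, see Arıkan [5] and Bunte and Lapidoth [9]. In group testing, "list decoding" usually means returning one set of items that contains the defectives, or most of them [15, 21]. Our lists consist of complete candidate sets, as in channel coding. First moment bounds on the number of satisfying sets appear in [2, 3]. Noonan and Zhigljavsky [19] note a factor of two between the random coding bounds for exactly $K$ and at most $K$ defectives, which is related to the value $s(1)=2$ in Corollary 4.2. We know of no earlier matching bounds for lists of candidate sets.

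Our proofs use several existing ideas.

- Correlation inequalities were applied to masking by Mézard and Toninelli [18] and Aldridge [1].
- The removal of large tests, heavily tested items and single-item tests follows [1, 7, 12].
- The separate treatment of near and distant satisfying sets, using tests with one defective, follows [11].
- Gallager's fractional moment method was applied to group testing by Atia and Saligrama [6].

The main difficulty in our converse is that many items must be ambiguous at once, while an arbitrary design may make these events strongly dependent. We bound the error below by a truncated convex function of the number of ambiguous items. Positive dependence can only increase the mean of a convex function [13], and a concentration inequality of Maurer [17] controls the truncation.

## 2 Definitions and notations

Throughout, $\beta\in(0,1)$ is fixed, $K=\lceil N^{1-\beta}\rceil$ and $N\to\infty$. The defective set $\mathcal K$ is uniform among the $K$-subsets of the $N$ items.

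**Definition 2.1.** A *test design* is a family of $T$ sets of items, chosen independently of $\mathcal K$. A test is *positive* if it meets $\mathcal K$. The *rate* is $\log_2\binom NK/T$.

The *block design* has $\Delta$ blocks of $q=\lceil K/\ln2\rceil$ tests. Each item joins one uniformly random test in each block, all choices being independent.

**Definition 2.2.** A set of items is *satisfying* if it meets exactly the positive tests. We write $Z$ for the number of satisfying sets of size $K$.

An *intruder* is a nondefective item that lies in no negative test. A test is *private* to a defective if it contains that defective and no other. A defective with no private test is *masked*.

**Definition 2.3.** A *list algorithm* is given the design, the outcomes and $K$, and returns at most $L$ sets. It errs if none of them is $\mathcal K$. We write $\epsilon^*(T,L)$ for the least error probability over all designs with $T$ tests and all list algorithms. We write $T^*(L,\epsilon)$ for the least $T$ with $\epsilon^*(T,L)\le\epsilon$.

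The answer will be expressed through the following quantity.

**Definition 2.4.** A pair $(m,g)$ of positive integers is *admissible* if $\binom{m+g}{m}>L$. For real $x$, put
$$\pi_x(m,g)=\min\Big\{1,\frac{Ke^{-x}}m\Big\}^m\min\Big\{1,\frac{Ne^{-x}}g\Big\}^g,\qquad \Pi(x)=\max_{(m,g)\text{ admissible}}\pi_x(m,g).$$
For $0<\epsilon<1$, let $\Lambda=\Lambda(L,\epsilon)$ be the solution of $\Pi(\Lambda)=\epsilon$.

Since $\pi_x$ is nonincreasing in $m$ and $g$, only the finitely many coordinatewise minimal admissible pairs matter. So $\Pi$ is continuous, and strictly decreasing where it is below 1, and $\Lambda$ is well defined. Explicitly,
$$\Lambda=\max_{\binom{m+g}m>L}\ \min\left\{\ln\frac Km+\frac{\ln\frac1\epsilon}m,\ \ \ln\frac Ng+\frac{\ln\frac1\epsilon}g,\ \ \frac{m\ln\frac Km+g\ln\frac Ng+\ln\frac1\epsilon}{m+g}\right\}.\tag{1}$$

## 3 Algorithms

### 3.1 All satisfying sets – ALL algorithm

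ALL returns every satisfying set of size $K$ if $Z\le L$, and any $L$ of them otherwise.

Given the design and outcomes, $\mathcal K$ is uniform on these $Z$ sets. Hence ALL is optimal on every design, and its error probability is
$$\mathbb E\,(1-L/Z)^+\le\mathbb P(Z>L),\tag{2}$$
where $u^+=\max\{u,0\}$.

### 3.2 Between DD and COMP – INT algorithm

As in [3], let $\mathcal{PD}$ be the set of items in no negative test, which is the output of COMP. Let $\mathcal{DD}$ be the set of items that are the only member of $\mathcal{PD}$ in some test, which is the output of DD. INT has two steps.

1. Compute $\mathcal{PD}$ and $\mathcal{DD}$.
2. List the sets $\mathcal S$ of size $K$ with $\mathcal{DD}\subseteq\mathcal S\subseteq\mathcal{PD}$, stopping after $L$ of them.

If DD misses $U$ defectives and there are $G$ intruders, there are $\binom{U+G}U$ such sets. So INT succeeds whenever $\binom{U+G}U\le L$.

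This explains Definition 2.4. In the block design, the other defectives meet all the tests of a given item with probability roughly $e^{-x}$, where $x=(\ln2)^2T/K$. So $\pi_x(m,g)$ is roughly the chance of $m$ masked defectives and $g$ intruders, and $\Pi(x)$ selects the likeliest way to overflow the list.

## 4 Bounds on rates

Our main result shows that no design does better than this picture suggests.

**Theorem 4.1.** *Fix $\beta,\delta\in(0,1)$. Uniformly over $1\le L\le\exp(K^{1-\delta})$ and $\exp(-K^{1-\delta})\le\epsilon\le1/2$,*
$$T^*(L,\epsilon)=(1+o(1))\min\left\{N,\ \max\Big\{K\log_2\frac NK,\ \frac{K\,\Lambda(L,\epsilon)}{(\ln2)^2}\Big\}\right\}.$$
*This is attained by ALL, with the block design or with individual testing. If $\Lambda\ge\ln(N/K)$, it is also attained by INT.*

The last condition corresponds to rates up to $\ln 2$, whatever the value of $\beta$. At these rates, DD and COMP together are therefore optimal in the sparse regime $K<\sqrt N$ as well as the dense one.

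To describe error probabilities at a fixed rate $R>0$, write
$$c=\frac{\beta\ln2}R,\qquad\text{so that}\qquad T=(c+o(1))\frac{K\ln N}{(\ln2)^2}.$$
The value $c=1$ corresponds to the COMP rate $\beta\ln2$ of [16].

First, we consider lists of fixed size.

**Corollary 4.2.** *Fix $L$.*

*(a) At rate $0<R<C(\beta)$ we have $\epsilon^*(T,L)=N^{-E_L+o(1)}$, where*
$$E_L=\min_{\binom{m+g}m>L}\big\{m(c-1+\beta)+g(c-1)^+\big\}.$$

*(b) If $\ln(1/\epsilon)/\ln N\to\infty$ and $\ln(1/\epsilon)\le K^{1-\delta}$ for a fixed $\delta>0$, then*
$$T^*(L,\epsilon)\sim\min\Big\{N,\frac{K\ln(1/\epsilon)}{s(L)(\ln2)^2}\Big\},\qquad s(L)=\min\Big\{s:\binom s{\lfloor s/2\rfloor}>L\Big\}.$$

By (a), for $L\ge2$ we have $E_L>E_1$ if and only if $R<\beta\ln2$. So the COMP rate marks a transition for the best possible design and algorithm. The table evaluates $E_L$ for $\beta=1/2$.

| | $L=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
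|---|---|---|---|---|---|---|---|
| $c=0.75$ ($R\approx0.46$) | 0.25 | 0.25 | 0.25 | 0.25 | 0.25 | 0.25 | 0.25 |
| $c=1.25$ ($R\approx0.28$) | 1 | 1.25 | 1.5 | 1.75 | 2 | 2.25 | 2.5 |
| $c=2$ ($R\approx0.17$) | 2.5 | 3.5 | 4.5 | 5 | 5 | 6 | 7 |

In (b), $s(L)$ first takes the values $2,3,4,5,6$ at $L=1,2,3,6,10$. As long as the cap $N$ is not reached, a list of three sets halves the number of tests, while a fourth or fifth set saves nothing more to first order.

Second, we consider lists of polynomial size.

**Corollary 4.3.** *Let $L=\lfloor N^\alpha\rfloor$ with $\alpha>0$ fixed, and let $0<R<C(\beta)$.*

*(a) If $R>\beta\ln2$ and $\alpha/(1-c)$ is not an integer, then*
$$\ln\frac1{\epsilon^*(T,L)}\sim\Big\lceil\frac\alpha{1-c}\Big\rceil(c-1+\beta)\ln N.$$

*(b) If $R<\beta\ln2$, and $z>0$ solves $e^{-z(c-1+\beta)}+e^{-z(c-1)}=1$, then*
$$\ln\frac1{\epsilon^*(T,L)}\sim\frac\alpha z(\ln N)^2.$$

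Thus the error exponent has infinitely many jumps as the rate decreases to $\beta\ln2$. Below that rate, the error is smaller than any power of $N$.

Third, much longer lists raise the capacity itself.

**Corollary 4.4.** *Let $L=\lfloor\exp(N^\alpha)\rfloor$ with $0<\alpha<1-\beta$, and fix $0<\epsilon\le1/2$. The optimal rate tends to*
$$\min\Big\{1,\frac{\beta\ln2}{1-\beta-\alpha}\Big\}.$$

Finally, we consider moments of $Z$.

**Theorem 4.5.** *For fixed $\rho>0$, put*
$$R_\rho(\beta)=\min\Big\{1,\frac{(1+\rho)\beta\ln2}{1-\beta+\rho}\Big\}.$$
*At any fixed rate above $R_\rho(\beta)$, every sequence of designs has $\mathbb EZ^\rho\to\infty$. If $\rho\le1$, then at any fixed positive rate below $R_\rho(\beta)$, the block design has $\mathbb EZ^\rho\to1$.*

Guessing the satisfying sets of size $K$ one at a time takes $(Z+1)/2$ attempts on average. So
$$R_1(\beta)=\min\Big\{1,\frac{2\beta\ln2}{2-\beta}\Big\}$$
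is the cutoff rate of nonadaptive group testing, in the guessing sense of [5].

The sum in the error bound for SSS in [3, Appendix A.5] is exactly $\mathbb EZ-1$. For $\beta<2/(1+2\ln2)\approx0.838$ we have $R_1(\beta)<C(\beta)$, so no choice of design allows that bound to reach capacity.

## 5 Conclusions and further work

For known $K=\lceil N^{1-\beta}\rceil$, and in the range of Theorem 4.1, we have determined what a list is worth over all nonadaptive designs. Apart from counting outcomes, the only first-order obstruction is the exchange of masked defectives with intruders. At rates below $\ln2$, DD and COMP suffice to attain the optimum.

The following questions are not settled here.

1. Can a polynomial-time algorithm attain Theorem 4.1 for polynomial lists at rates above $\ln2$?
2. For which $\rho>1$ is the converse in Theorem 4.5 tight?
3. How does the trade-off change when $K$ is unknown, or the tests are noisy?

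## A Proofs: bounds on error probability

This appendix proves Theorem 4.1. Fix $\eta\in(0,1)$, and write
$$x=\max\{\Lambda,\ \ln2\cdot\ln(N/K)\},\qquad a=e^{-x},\qquad\mu=Ka,\qquad\lambda=Na.$$
The theorem asserts that $T^*\sim\min\{N,Kx/(\ln2)^2\}$.

We always take $N$ large. Implied constants depend only on $\beta$, $\delta$ and $\eta$. By (1),
$$\tfrac23\beta\ln N\le x\le2K^{1-\delta}.\tag{3}$$
Every admissible pair satisfies $\pi_x(m,g)\le\epsilon$. Any probability of order $e^{-\Omega(K)}$ is $o(\epsilon)$.

### A.1 The block design

Fix $\kappa\in(0,1/10)$ and put $\xi_0=\kappa^2/(5\ln(1/\kappa))$. Call a block *balanced* if its proportion of positive tests is within $\kappa$ of $1/2$. That proportion has mean $1/2+o(1)$, and moving one defective changes it by at most $1/q$. By the bounded differences inequality,
$$\mathbb P(\text{a given block is unbalanced})\le2e^{-\kappa^2K/2}\le\kappa^{2\xi_0K}.\tag{4}$$

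**Lemma A.1.** *Let $A\subseteq\mathcal K$ with $1\le|A|\le\xi_0K$. In a given block, let $j(A)$ be the number of tests private to a member of $A$. Then $\mathbb E\kappa^{j(A)}\le(\frac12+4\kappa)^{|A|}$.*

*Proof.* Place the defectives outside $A$ first. By (4), they occupy a proportion at most $\frac12+\kappa$ of the tests, except with probability at most $\kappa^{|A|}$.

Now place the members of $A$ in turn, and give each a weight:

- $1$ if it lands in a test occupied by $\mathcal K\setminus A$;
- $\kappa$ if it lands in an empty test;
- $1/\kappa$ otherwise.

The third case has probability at most $|A|/q\le\kappa^2$. An item of the second kind creates a private test for $A$, and an item of the third kind destroys at most one. So $\kappa^{j(A)}$ is at most the product of the weights.

Outside the exceptional event, each weight has conditional mean at most $\frac12+3\kappa$. Hence
$$\mathbb E\kappa^{j(A)}\le(\tfrac12+3\kappa)^{|A|}+\kappa^{|A|}\le(\tfrac12+4\kappa)^{|A|}.\qquad\square$$

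**Lemma A.2.** *Place at most $\xi K$ items independently and uniformly in the positive tests of a balanced block. They cover $j$ given positive tests with probability at most $(4\xi)^j$.*

*Proof.* There are at most $(\xi K)^j$ assignments of distinct items to the given tests. Each occurs with probability at most $(4/q)^j$. $\square$

The *distance* of a set of size $K$ is the number of defectives it omits.

**Lemma A.3.** *Fix $\xi>0$. If $\Delta\ge(1+\eta)\ln(N/K)$, the expected number of satisfying sets of size $K$ at distance greater than $\xi K$ is $e^{-\Omega(K\ln N)}$.*

*Proof.* Fix a set $\mathcal S$ at distance $\ell>\xi K$, and one block. Replace the sizes of $\mathcal K\cap\mathcal S$, $\mathcal K\setminus\mathcal S$ and $\mathcal S\setminus\mathcal K$ by independent Poisson variables with the same means. The tests become independent, and each distinguishes the two sets with probability
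$$2e^{-K/q}(1-e^{-\ell/q})\ge1-e^{-\ell/q}.$$
So the outcomes agree throughout the block with probability at most $e^{-\ell}$. Conditioning the three variables to equal their means multiplies this bound by at most $(e\sqrt K)^3=e^{o(\ell)}$.

There are at most $2^K(eN/(\xi K))^\ell$ choices of $\mathcal S$. The expectation is therefore at most
$$\sum_{\xi K<\ell\le K}2^K\exp\Big(\ell\ln\frac{eN}{\xi K}-(1-o(1))\ell\Delta\Big)=e^{-\Omega(K\ln N)}.\qquad\square$$

### A.2 Achievability: choice of parameters

Individual testing uses $N$ tests, and on it both algorithms always succeed. It therefore suffices to prove that the error is $o(\epsilon)$ on the block design with
$$\Delta=\lceil(1+\eta)x/\ln2\rceil.$$
This design has $(1+\eta+o(1))Kx/(\ln2)^2$ tests.

Put $\sigma=e^{-\eta x/2}$, so that $\sigma\le N^{-\eta\beta/3}$, and put $\Gamma=\lceil16/(\eta\beta)\rceil$. Choose small positive constants $\kappa$, then $\gamma$, then $\xi\le\xi_0$, such that
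$$\big(\kappa^{-\gamma}(\tfrac12+5\kappa)\big)^\Delta\le a\sigma,\qquad(4\xi)^{\gamma\Delta}\le(a/N)^{5\Gamma}.\tag{5}$$
The first is possible because $2^{-\Delta}\le a\sigma^2$, and the second because of (3).

Call a defective *weak* if it has fewer than $\gamma\Delta$ private tests, and *strong* otherwise. Let $W$ be the number of weak defectives. The blocks are independent, so Lemma A.1, Markov's inequality and (5) give
$$\mathbb P(W\ge n)\le\binom Kn(a\sigma)^n\qquad(0\le n\le\xi K).\tag{6}$$

By (3) and (4), all blocks are balanced except with probability $e^{-\Omega(K)}$. In Sections A.3 and A.4, every event is understood to be intersected with the event that they are.

Given the placements of the defectives, the number $G$ of intruders is then binomial with mean at most $\sigma\lambda$. Thus
$$\mathbb P(G\ge g\mid\text{placements of the defectives})\le(e\sigma\lambda/g)^g.\tag{7}$$

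Condition also on the set of intruders. They are placed independently and uniformly in the positive tests of each block. Different defectives have different private tests. So for a given set $B$ of at most $\xi K$ intruders, Lemma A.2 and (5) give
$$\mathbb P(B\text{ covers all private tests of }j\text{ given strong defectives})\le(a/N)^{5\Gamma j}.\tag{8}$$

### A.3 INT: few intruders

**Lemma A.4.** *If $\sigma\lambda\le\xi K/10$, then INT has error probability $o(\epsilon)$.*

The hypothesis holds whenever $\Lambda\ge\ln(N/K)$, since then $\lambda\le K$.

*Proof.* By (6) and (7), we may assume that $W\le\xi K/2$ and $G\le\xi K$, at a cost of $e^{-\Omega(K)}$.

Put $u=\ln(1/\epsilon)/x$, so that $a^u=\epsilon$, and put $j_0=\lfloor u/\Gamma\rfloor=o(K)$. DD misses a defective only if intruders cover all its private tests. By (8) and a union bound, the probability that it misses more than $j_0$ strong defectives is at most $a^{5\Gamma(j_0+1)}\le a\epsilon$.

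Otherwise, DD misses $U\le W+j_0\le\xi K$ defectives. If INT errs, then $(U,G)$ is admissible. Hence some minimal admissible pair $(m,g)$, with $m,g\le\xi K$, satisfies $W\ge m-j_0$ and $G\ge g$.

Fix such a pair, and let
$$h=m\,\mathbf 1\{m>\mu\}+g\,\mathbf 1\{g>\lambda\}.$$
We have $a^h\le\pi_x(m,g)\le\epsilon<1$. It follows that $h\ge u$ and $h\ge\min\{m,g\}$. By (6),
$$\mathbb P(W\ge m-j_0)\le\binom Km(a\sigma)^{m-j_0}\le(e\sigma\mu/m)^m(a\sigma)^{-j_0},$$
where the first inequality is trivial if $m\le j_0$. Use this bound if $m>\mu$, and use (7) if $g>\lambda$. We obtain
$$\mathbb P(W\ge m-j_0,\ G\ge g)\le(a\sigma)^{-j_0}(e\sigma)^h\pi_x(m,g)\le\sigma^{h/2}\epsilon,$$
because $(a\sigma)^{-j_0}\le e^{2xh/\Gamma}\le\sigma^{-h/4}$.

For each $n$, at most two minimal pairs have $\min\{m,g\}=n$. The sum over minimal pairs is therefore at most $2\epsilon\sum_{n\ge1}\sigma^{n/2}=o(\epsilon)$. $\square$

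### A.4 ALL: many intruders

**Lemma A.5.** *If $\sigma\lambda>\xi K/10$, then $\mathbb P(Z>L)=o(\epsilon)$.*

*Proof.* By (7), we may assume that $G\le10\sigma\lambda$. By Lemma A.3, we may assume that every satisfying set of size $K$ has distance at most $\xi K$.

Put $g=\lfloor\lambda\rfloor\ge K$, and let $m$ be least such that $(m,g)$ is admissible. Then $m\le\log_2L+1=o(K)$. Since $g\le\lambda$ and $\pi_x(m,g)\le\epsilon<1$,
$$a^m\le(\mu/m)^m\le\epsilon.$$
By (6), $\mathbb P(W\ge m)\le(e\sigma)^m\epsilon=o(\epsilon)$. So assume that $W<m$.

A satisfying set of size $K$ has the form $(\mathcal K\setminus A)\cup B$, where $|B|=|A|$ and $B$ is a set of intruders covering the private tests of $A$. Suppose that $A$ has exactly $j\ge m/\Gamma$ strong members. Then $|A|<j+m\le2\Gamma j$, so there are at most $N^{4\Gamma j}$ choices of $(A,B)$. By (8), such a satisfying set exists with probability at most
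$$\sum_{j\ge m/\Gamma}N^{4\Gamma j}(a/N)^{5\Gamma j}\le2a^{5m}=o(\epsilon).$$

Otherwise, each satisfying set of size $K$ omits some number $j\le(m-1)/\Gamma$ of strong defectives. It then contains exactly $W+j$ of the weak defectives and intruders. Hence
$$Z\le\sum_{j\le(m-1)/\Gamma}\binom Kj\binom{W+G}{W+j}\le N^{3(m-1)/\Gamma}\binom{m-1+G}{m-1}.$$
By minimality of $m$,
$$\binom{m-1+G}{m-1}=\binom{m-1+g}{m-1}\prod_{i=1}^{m-1}\frac{G+i}{g+i}\le L\,(11\sigma)^{m-1}.$$
Since $11\sigma N^{3/\Gamma}\le1$, we conclude that $Z\le L$. $\square$

With (2), Lemmas A.4 and A.5 prove the achievability claims of Theorem 4.1.

### A.5 Converse: finding ambiguous items

Fix any design with
$$T\le(1-\eta)\min\{N,Kx/(\ln2)^2\}.$$
We show that the error probability (2) exceeds $\epsilon$. Random designs then follow by averaging.

Any list algorithm succeeds with probability at most $L2^T/\binom NK$. If $x=\ln2\cdot\ln(N/K)$, this tends to zero and we are done. So assume that $x=\Lambda$.

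In the rest of this appendix, put
$$\kappa=\frac\eta{40},\qquad\tau=e^{\eta x/6},\qquad w=\frac{3N\ln N}{\kappa K},\qquad D=\frac{9x\ln N}{\kappa^2},\qquad p=\frac{(1-4\kappa)K}N.$$
Note that $\tau$ grows faster than any power of $x$.

**Step 1: remove large tests.** Reveal a uniformly random subset $\mathcal K_1$ of $\lfloor\kappa K\rfloor$ defectives. It misses a given test of size greater than $w$ with probability at most $N^{-2}$. So with probability $1-o(1)$ it meets all such tests.

Condition on such a $\mathcal K_1$, and discard its items and all the tests it meets.

**Step 2: choose active items.** Since $T\le3Kx$, at most $Tw/D\le\kappa N$ items lie in more than $D$ remaining tests. Declare these inactive and the other remaining items active. Then, while some test has exactly one active item, declare that item inactive.

Suppose that this last operation is performed $d$ times. Each use leaves a new test without active items. So we finish with $n\ge(1-2\kappa)N-d$ active items, lying in $T'\le T-d$ tests. Each of these tests $t$ has $n_t\ge2$ active items. Since $d\le T\le(1-\eta)N$,
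$$n\ge\frac{\eta N}2,\qquad\frac{T'}n\le\frac T{(1-2\kappa)N}.$$

**Step 3: find items that are cheap to cover.** Put $f(z)=-\ln(1-e^{-z})$ and $p'=(1-\kappa)p$. The *cost* of an active item $i$ is $\sum_{t\ni i}f(p'(n_t-1))$, summed over remaining tests.

The maximum of $zf(z)$ is $(\ln2)^2$, attained at $z=\ln2$. Also $f(p')=O(\ln N)=o(1/p')$. The average cost is therefore
$$\frac1n\sum_tn_tf(p'(n_t-1))\le\frac{T'}n\Big(\frac{(\ln2)^2}{p'}+f(p')\Big)\le(1+o(1))\frac{(1-\eta)x}{1-7\kappa}\le\Big(1-\frac{3\eta}4\Big)x.$$
By Markov's inequality, at least $\eta n/4\ge\eta^2N/8$ active items cost at most $(1-\eta/2)x$. Call these *cheap*.

**Step 4: choose candidates.** Mark each cheap item independently with probability $v=\kappa/(2D)$. Keep a marked item if each remaining test $t$ containing it has at most $\kappa(n_t-1)$ other marked items. By Markov's inequality and a union bound, a marked item is kept with probability at least $1-Dv/\kappa=1/2$.

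So for some marking we can fix a set $V$ of kept items with
$$|V|=\lceil v\eta^2N/16\rceil=\Theta\Big(\frac N{x\ln N}\Big).$$
Each remaining test $t$ that meets $V$ has at least $(1-\kappa)(n_t-1)$ active items outside $V$.

Reveal $k=|\mathcal K\cap V|$, and put $r=k/|V|$. By (3), the mean of $k$ tends to infinity. Hence, with probability $1-o(1)$,
$$\frac K{2N}\le r\le\frac{2K}N.$$
Condition on such a $k$. Then $\mathcal K\cap V$ is a uniform $k$-subset of $V$, independent of $\mathcal K\setminus V$.

**Lemma A.6.** *Under this conditioning, let $0<\lambda_1\le\tau^2\lambda$. There is a random set $\mathcal C\subseteq V$, independent of $\mathcal K\cap V$, whose size $Y$ has mean $\lambda_1$, such that the following hold.*

*(i) Except with probability $e^{-\Omega(K)}$, every $\mathcal C'\subseteq\mathcal C$ satisfies $Z\ge\binom{|\mathcal C'|}{|\mathcal C'\cap\mathcal K|}$.*

*(ii) For convex $\varphi$, we have $\mathbb E\varphi(Y)\ge\mathbb E\varphi(\widetilde Y)$, where $\widetilde Y\sim\mathrm{Bin}(|V|,\lambda_1/|V|)$.*

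*(iii) For some $H=O(x^5N/K)$, we have $\operatorname{Var}Y\le H\lambda_1$, and $\mathbb P(Y\ge y)\le e^{-y/(6H)}$ for all $y\ge2\lambda_1$.*

*Proof.* Let $\mathcal B$ contain each item outside $V\cup\mathcal K_1$ independently with probability $p$. The defectives among these items form a uniform set of size at least $(1-2\kappa)K$. Couple the two sets by adding or deleting uniformly random items. By the Chernoff bound, $\mathcal B\subseteq\mathcal K$ except with probability $e^{-\Omega(K)}$.

Call $i\in V$ *covered* if each remaining test containing $i$ has an active member of $\mathcal B$. By Harris's inequality and Steps 3 and 4, this has probability at least
$$e^{-(1-\eta/2)x}=a\tau^3\ge\lambda_1/|V|.$$
Put $i$ in $\mathcal C$ if it is covered and an independent coin for $i$ shows 1. Choose the bias of the coin so that $\mathbb P(i\in\mathcal C)=\lambda_1/|V|$.

If $\mathcal B\subseteq\mathcal K$, every test of the original design that meets $\mathcal C$ contains a defective outside $V$. We may then replace $\mathcal K\cap\mathcal C'$ by any subset of $\mathcal C'$ of the same size without changing the outcomes. This proves (i).

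The events $\{i\in\mathcal C\}$ are increasing in the coins and in the membership indicators of $\mathcal B$. So (ii) follows from Lemma C.2.

Setting one of these independent variables to 0 reduces $Y$ by at most $Dw$. Each member of $\mathcal C$ can be removed in this way by at most $D+1$ variables, namely its coin and at most one item per test. The squares of the reductions therefore sum to at most $HY$, where $H=(D+1)Dw=O(x^5N/K)$. Theorem C.3, with $t=y/2$, gives (iii). $\square$

### A.6 Converse: overflowing the list

Since $x=\Lambda$, there is an admissible pair with $\pi_x(m,g)=\epsilon$. Put $s=m+g$. For integers $y\ge s$,
$$\binom ym\ge\Big(\frac ys\Big)^m\binom sm>\frac ys\,L.\tag{9}$$
We distinguish three cases:

1. $\tau\lambda\ge4s$ and $\tau\mu\ge m$;
2. $\tau\lambda\ge4s$ and $\tau\mu<m$;
3. $\tau\lambda<4s$.

**Case 1.** Apply Lemma A.6 with $\lambda_1=\tau^2\lambda$. We have $\lambda_1/H=\Omega(\tau^2\mu/x^5)\to\infty$. So by (iii), $Y\ge\lambda_1/2\ge2\tau s$ with probability $1-o(1)$.

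Given such a $\mathcal C$, the variable $X=|\mathcal C\cap\mathcal K|$ is hypergeometric with mean $rY\ge\tau m/4$. Its variance is at most its mean, so $m\le X\le Y/2$ with probability $1-o(1)$. By (i) and (9), $Z\ge\binom Ym\ge2\tau L$ with probability $1-o(1)$. The error probability (2) therefore tends to 1.

**Cases 2 and 3.** Apply Lemma A.6 with $\lambda_1=\tau\lambda$. Define
$$\begin{aligned}h&=m,&P&=(\lambda_1/m)^m&&\text{in Case 2},\\ h&=s,&P&=(\lambda_1/m)^m(\lambda_1/g)^g&&\text{in Case 3}.\end{aligned}$$
Since $r\lambda\ge\mu/2$, in both cases
$$r^mP\ge2^{-h}\tau^h\epsilon.\tag{10}$$

We first check some sizes. In Case 2, $\epsilon\le\tau^{-h}$. In Case 3, $\max\{m,g\}\ge s/2>\tau\lambda/8\ge\tau\mu/8$, so $\epsilon\le(8/\tau)^{h/2}$. In both cases it follows that
$$h=O(K^{1-\delta}/x)=o(k).$$
Put $M=\lceil4h/r\rceil$. Then $M=o(|V|)$. The inequalities defining the two cases also give $M\ge2\lambda_1$ and $M\ge2s$.

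*A convex lower bound.* Let
$$\varphi(y)=\Big(\binom ym-L\Big)^+.$$
This is convex and nondecreasing on the nonnegative integers. By (9), $\varphi(y)\ge\frac12\binom ym$ for $y\ge2s$.

Let $\mathcal C'$ consist of the first $\min\{Y,M\}$ members of $\mathcal C$ in a fixed order. We have $m\le k/2$ and $M\le|V|/2$. So, given $\mathcal C$, the set $\mathcal C'\cap\mathcal K$ equals any specified $m$-subset of $\mathcal C'$ with probability at least
$$(r/2)^m(1-2r)^M=r^me^{-O(h)}.$$
Summing over these subsets and using (i), we obtain
$$\mathbb E(1-L/Z)^+\ge r^me^{-O(h)}\,\mathbb E\varphi(\min\{Y,M\})-e^{-\Omega(K)}.\tag{11}$$

*The mean without truncation.* In Case 2, Jensen's inequality gives
$$\mathbb E\varphi(Y)\ge\varphi(\lfloor\lambda_1\rfloor)\ge\tfrac12\big(\lambda_1/(2m)\big)^m.$$
In Case 3, we use $\varphi(s)\ge1$, property (ii) and $m^mg^g\ge(s/2)^s$ to get
$$\mathbb E\varphi(Y)\ge\mathbb P(\widetilde Y=s)\ge(\lambda_1/s)^se^{-2\lambda_1}\ge2^{-s}e^{-8s}P.$$
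Since $h\le N$, we have $P\ge a^h$. So in both cases
$$\mathbb E\varphi(Y)\ge e^{-O(h)}P\ge e^{-O(hx)}.\tag{12}$$

*The effect of truncation.* By (iii) and (3),
$$\mathbb E\big[\varphi(Y)\mathbf 1\{Y>x^7M\}\big]\le N^me^{-x^7M/(6H)}=e^{-\Omega(hx^2)}.$$
By (12), this is at most $\frac12\mathbb E\varphi(Y)$. For $M<y\le x^7M$,
$$\varphi(y)\le(ex^7M/m)^m\le(ex^7)^m\binom Mm\le2(ex^7)^m\varphi(M).$$
Together these give
$$\mathbb E\varphi(\min\{Y,M\})\ge x^{-O(h)}\,\mathbb E\varphi(Y).\tag{13}$$

Combining (10)–(13), we find that under our conditioning
$$\mathbb E(1-L/Z)^+\ge\big(\tau x^{-O(1)}\big)^h\epsilon-e^{-\Omega(K)}\ge2\epsilon.$$
The conditioning events in Steps 1 and 4 have probability $1-o(1)$. So the error probability exceeds $\epsilon$. As $\eta$ was arbitrary, Theorem 4.1 follows. $\square$

## B Proofs: bounds on achievable rates

### B.1 A lemma for error exponents

The condition $R<C(\beta)$ is equivalent to $c>c_0:=\max\{1-\beta,\beta\ln2\}$.

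**Lemma B.1.** *Let $L\le N^{O(1)}$, and fix $c_0<c'<c<c''$. For $T=(c+o(1))K\ln N/(\ln2)^2$ and large $N$,*
$$\Pi(c''\ln N)<\epsilon^*(T,L)\le\Pi(c'\ln N).$$

*Proof.* Both outer terms tend to zero. Taking $m=g=\lceil\log_2L\rceil+1$ shows that both are at least $e^{-O((\ln N)^2)}$. So each may be used as $\epsilon$ in Theorem 4.1. The corresponding values of $\Lambda$ are $c''\ln N$ and $c'\ln N$, and $T$ lies strictly between the two resulting values of $T^*$. $\square$

The exponents claimed in Corollaries 4.2(a) and 4.3 are continuous in $c$ at the points considered. It therefore suffices to evaluate $\Pi(c\ln N)$. Here $Ke^{-x}=N^{1-\beta-c}(1+o(1))$ and $Ne^{-x}=N^{1-c}$ at $x=c\ln N$.

### B.2 Fixed lists

*Proof of Corollary 4.2.* The finite set of minimal admissible pairs does not depend on $N$. For each such pair,
$$\pi_{c\ln N}(m,g)=N^{-m(c-1+\beta)-g(c-1)^++o(1)}.$$
This gives (a).

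Under the hypothesis of (b), the minimum in (1) is $(1+o(1))\ln(1/\epsilon)/(m+g)$ for each minimal pair. The least admissible value of $m+g$ is $s(L)$. Theorem 4.1 now gives (b). $\square$

### B.3 Polynomial lists

*Proof of Corollary 4.3.* (a) Here $c<1$. Put $m_0=\lceil\alpha/(1-c)\rceil$, so that $(m_0-1)(1-c)<\alpha<m_0(1-c)$.

The pair $(m_0,\lfloor N^{1-c}\rfloor)$ is admissible and has $\pi_{c\ln N}=N^{-m_0(c-1+\beta)+o(1)}$. No pair with $m\ge m_0$ gives a larger value.

An admissible pair with $m<m_0$ has $g=\Omega(N^{\alpha/(m_0-1)})$, which exceeds $2N^{1-c}$. For it, $\pi_{c\ln N}\le2^{-g}$, which is negligible.

(b) Here $c>1$. Put $b_1=c-1+\beta$ and $b_2=c-1$. By the binomial theorem and the definition of $z$,
$$\binom{m+g}m e^{-z(b_1m+b_2g)}\le1.$$
So every admissible pair has $b_1m+b_2g>(\ln L)/z$. Hence $\ln(1/\Pi(c\ln N))\ge(1-o(1))(\alpha/z)(\ln N)^2$.

Conversely, let $m/(m+g)\to e^{-zb_1}$. Stirling's formula gives $\ln\binom{m+g}m\sim z(b_1m+b_2g)$. So there is an admissible pair with $b_1m+b_2g\sim(\ln L)/z$. For this pair $m^mg^g=e^{o((\ln N)^2)}$, which gives the matching bound. $\square$

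### B.4 Stretched exponential lists

*Proof of Corollary 4.4.* Taking $m=g=\lceil\log_2L\rceil+1$ in (1) gives $\Lambda\ge(1-\beta-\alpha-o(1))\ln N$.

If $m>K$ or $g>N$, the minimum in (1) is at most $\ln(1/\epsilon)$. Any other admissible pair has $(2N)^m>L$. For it, the first term of the minimum is at most $(1-\beta-\alpha+o(1))\ln N$.

Thus $\Lambda\sim(1-\beta-\alpha)\ln N$, and Theorem 4.1 gives the rate. $\square$

### B.5 Moments

*Proof of Theorem 4.5.* Put
$$x_\rho=\frac{\ln K+\rho\ln N}{1+\rho}.$$
Using $Kx_\rho/(\ln2)^2$ tests corresponds to the rate $(1+\rho)\beta\ln2/(1-\beta+\rho)$.

*Converse.* At a fixed rate above 1, we have $\mathbb P(Z\le N)\le N2^T/\binom NK\to0$, so $\mathbb EZ^\rho\to\infty$.

Otherwise, $T\le(1-\eta)Kx_\rho/(\ln2)^2$ for some fixed $\eta>0$. Put
$$x'=(1-\eta/2)x_\rho,\qquad L=\lfloor Ne^{-x'}\rfloor,\qquad\epsilon=Ke^{-x'}.$$
Decreasing $\eta$ if necessary, we have $\epsilon\to0$. The pair $(1,L)$ is admissible and $\pi_{x'}(1,L)=\epsilon$, so $\Lambda\ge x'$. By Theorem 4.1 and (2), $\mathbb P(Z>L)>\epsilon$. Therefore
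$$\mathbb EZ^\rho\ge\epsilon L^\rho\sim e^{(1+\rho)\eta x_\rho/2}\to\infty.$$

*Achievability.* Let $\rho\le1$, and put $x=\max\{x_\rho,\ln2\cdot\ln(N/K)\}$. Define $a$, $\sigma$, $\Delta$ and $\kappa$ from this $x$ as in Appendix A, choosing $\kappa$ to satisfy (5). Choose $\xi\le\xi_0$ with $(4\xi)^\rho\le\kappa$. The rate tends to $R_\rho(\beta)/(1+\eta)$. Adding blocks cannot increase $Z$, so it suffices to treat this design for small $\eta$.

For nonempty $A\subseteq\mathcal K$, let $Z_A$ count the satisfying sets of size $K$ that omit exactly the defectives in $A$. By Lemma A.3 and the subadditivity of $y\mapsto y^\rho$,
$$\mathbb EZ^\rho\le1+o(1)+\sum_{1\le|A|\le\xi K}\mathbb EZ_A^\rho.$$

Fix $A$ of size $\ell\le\xi K$. Given the placements of the defectives in one block, let $\psi$ be the probability that replacing $A$ by $\ell$ given nondefectives preserves that block's outcomes. These items must all fall in positive tests and cover the private tests of $A$. So in a balanced block, Lemma A.2 gives
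$$\psi\le(\tfrac12+\kappa)^\ell(4\xi)^{j(A)}.$$
By Lemma A.1 and (4),
$$\mathbb E\psi^\rho\le(\tfrac12+4\kappa)^{(1+\rho)\ell}+\kappa^{2\ell}\le(\tfrac12+5\kappa)^{(1+\rho)\ell}.$$

Apply Jensen's inequality conditionally on the placements of the defectives. Independence of the blocks and (5) then give
$$\mathbb EZ_A^\rho\le N^{\rho\ell}(\mathbb E\psi^\rho)^\Delta\le\big(N^\rho(a\sigma)^{1+\rho}\big)^\ell.$$
There are at most $K^\ell$ sets $A$ of size $\ell$, and $KN^\rho a^{1+\rho}\le1$. The sum over $A$ is therefore at most $\sum_{\ell\ge1}\sigma^\ell=o(1)$. Since $Z\ge1$, we conclude that $\mathbb EZ^\rho\to1$. $\square$

## C Proofs: background probability facts

Besides the Chernoff, Chebyshev and bounded differences inequalities (see [8]), we use three facts.

**Theorem C.1 (Harris's inequality; see [8, Chapter 2]).** *Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.*

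The next lemma is a special case of a comparison in [13]. We include its short proof.

**Lemma C.2.** *Let $I_1,\dots,I_n$ be indicators that are nondecreasing functions of independent random variables. Let $\widetilde I_1,\dots,\widetilde I_n$ be independent indicators with the same means. If $\varphi$ is convex on $\{0,\dots,n\}$, then*
$$\mathbb E\varphi\Big(\sum_iI_i\Big)\ge\mathbb E\varphi\Big(\sum_i\widetilde I_i\Big).$$

*Proof.* Take the two families to be independent, and replace the indicators one at a time. With $S=\sum_{i<j}\widetilde I_i+\sum_{i>j}I_i$,
$$\mathbb E\varphi(S+I_j)-\mathbb E\varphi(S+\widetilde I_j)=\operatorname{Cov}\big(I_j,\ \varphi(S+1)-\varphi(S)\big).$$
This is nonnegative by convexity and Theorem C.1. $\square$

**Theorem C.3.** *Let $Y\ge0$ be a function of finitely many independent binary variables. Let $Y_j$ be its minimum over the $j$th variable, with the others held fixed. Suppose that $\sum_j(Y-Y_j)^2\le HY$ always holds. Then $\operatorname{Var}Y\le H\,\mathbb EY$ and, for $t>0$,*
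$$\mathbb P(Y\ge\mathbb EY+t)\le\exp\Big(-\frac{t^2}{2H\,\mathbb EY+Ht}\Big).$$

The variance bound follows from the Efron–Stein inequality. The tail bound is due to Maurer [17]; see also [8, Theorem 6.19].
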